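\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{co}{Corollary}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\PP}{\mathcal P}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathfrak g}
\newcommand{\etr}{\operatorname{etr}}

\title{Decomposable random samples and transformation models
with a sufficient equivariant statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
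\noindent
A distribution is decomposable under a group action if its density factors
along an orbital decomposition. Since the cross section is arbitrary, such
distributions are plentiful. We ask when an i.i.d.\ sample has one or, more
generally, when it has a sufficient equivariant statistic. Suppose that the
model is dominated and that samples of size $n$ have some equivariant statistic
with compact isotropy group. Then a sufficient one exists at size $2n$ if and
only if the model is closed under normalized geometric means. For an arbitrary
Lie group we prove that such a model is locally a truncated exponential family,
whose canonical statistic splits into independent parts of three types. These
are affinely homogeneous natural exponential families with conditionally
exponential thresholds, multivariate Pareto and Dirichlet laws of Clayton form,
and an exceptional family belonging to $GL(2)$. All three occur. We assume
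neither smooth densities, nor a common support, nor transitivity on the sample
space. The results are applied to samples under the general linear group, to
the i.i.d.\ two-sample Wishart problem and to rankings.
\end{abstract}

\section{Introduction}

A global cross section for a group action splits an observation into an
equivariant part and an invariant part. Kamiya, Takemura and Kuriki (2006)
called a distribution decomposable when its density factors accordingly, and
Kamiya and Takemura (2006) used a subgroup to split the equivariant part once
more. The free choice of the cross section produces large classes of
distributions around the classical examples, which are normal samples and pairs
of Wishart matrices. But the classical examples have a further property: they
consist of independent observations. In this paper we determine how much
freedom is left when the observations are independent and identically
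distributed.

The equivariant part of a decomposable distribution is a sufficient statistic.
So we are asking which transformation models have a sufficient equivariant
statistic. Equivalently, we ask when the likelihood is exactly data translated,
in the sense of Box and Tiao (1973) as extended to groups by Kass (1990).

For one parameter this question has a long history. Dynkin (1951), Lindley
(1958), Ferguson (1962), Borges and Pfanzagl (1965) and Pfanzagl (1972) arrived
at the normal and gamma families under various regularity conditions. Power and
Pareto laws appear when the support may move; see James (1979). Eberl (1983) and
Mattner (2000) give related results for location and location-scale models. For
general groups, the work known to us starts from an exponential family and
studies its invariance (Barndorff-Nielsen, Bl{\ae}sild, Jensen and J{\o}rgensen
(1982), Casalis (1991), Ishi and Ko{\l}odziejek (2016), Tojo and Yoshino (2018)).
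The characterizations of the Wishart law by Olkin and Rubin (1962) and
Ko{\l}odziejek (2014) prescribe the sufficient statistic to be a sum.

We prescribe neither the statistic nor the support. For a dominated model on
which the group can be estimated equivariantly, Theorem \ref{th:logconvex} shows
that the property in question is equivalent to closure under geometric means.
Our main result, Theorem \ref{th:main}, describes these models for every Lie
group. Locally, the sample is summarized by a vector of sums and a vector of
minima, and the law of the underlying statistics is a product of three types of
factors. The stabilizer of the support then supplies the subgroup for a
hierarchical decomposition (Remark \ref{rem:hier}). One type is exceptional.
Because of it, a characterization of the normal law under $GL(p)$ holds for
$p\ge3$ and fails for $p=2$.

Two limits of the classification should be stated. It describes the model near
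each of its members and gives the whole law of the canonical statistic, but it
does not list the groups or their global forms. Also, one type is built on a
natural exponential family that is a single orbit of an affine group, and we do
not enumerate these families. Their geometry is described by Shima (1980), and on
irreducible homogeneous cones they are the Riesz families (Ishi and
Ko{\l}odziejek (2016)).

The main difficulty is that the supports are merely measurable sets, of which we
know only that two of them intersect in a third or in a null set. For convex
bodies and homotheties such a property characterizes simplices (Rogers and
Shephard (1957)). Lemma \ref{lm:min} is a counterpart for Lie groups, and its
first step is in the spirit of Lawson (1969). We also use the idea of recovering
a distribution from the laws of its invariants (Prokhorov (1965)), and a weight
argument modeled on Vinberg (1963).

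Section 2 proves the equivalence with closure under geometric means. Section 3
introduces the three types and proves the classification. Section 4 treats the
general linear group (Section 4.1), the two-sample Wishart problem (Section 4.2)
and rankings (Section 4.3).

\section{Decomposable samples and log-convex models}

In this section the group need not be a Lie group.

\subsection{Equivariant statistics}

Let $\G$ be a group acting continuously on a space $\X$, both second countable,
locally compact and Hausdorff. It acts diagonally on $\X^N$. Fix a probability
measure $P$ on $\X$ and put $\PP=\{gP:g\in\G\}$. Sufficiency refers to the family
$\{(gP)^N\}$. Sets of measures carry the total variation topology.

\begin{definition}
An {\it equivariant statistic} for sample size $N$ is a Borel map $T$ into a
coset space $\G/\G_0$ with $\G_0$ compact, defined on an invariant Borel subset
of $\X^N$ of probability one, such that $T(gx)=gT(x)$.
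\end{definition}

The following assumption is in force throughout.

\begin{assumption}\label{as}
$\PP$ is dominated, and there is an equivariant statistic $y$ for some sample
size $n\ge1$.
\end{assumption}

Let $\lambda$ be a probability measure with the same null sets as $\PP$. It is
quasi-invariant, so $g\mapsto g\mu$ is continuous for each finite
$\mu\ll\lambda$. Choose jointly measurable densities $p_g=d(gP)/d\lambda$.

Write $\rho(Q,Q')=\int\sqrt{dQ\,dQ'}$. If $C$ is compact with
$P^n(y\in C)>1-\epsilon$, then $gC\cap C=\emptyset$ for $g$ outside a compact
set, and for these $g$ we have $\rho(gP,P)^n\le2\sqrt\epsilon$. Thus
\begin{equation}\label{eq:proper}
\{g:\rho(gP,P)\ge c\}\ \text{is compact for every } c>0.
\end{equation}
Hence the stabilizer $\K$ of $P$ is compact, and $\PP$ is closed and homeomorphic
to $\G/\K$. The same applies to the orbit, under left translation, of any
absolutely continuous probability measure on $\G$.

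Let $\nu$ be a right Haar measure. For $x\in\X^N$, $N\ge n$, put
\[
L_x(g)=\prod_{i=1}^Np_g(x_i),\qquad I(x)=\int L_x\,d\nu,\qquad
\pi_x=L_x\nu/I(x).
\]
For Borel sets $B$ we have $\int_BI\,d\lambda^N=\int(gP)^N(B)\,\nu(dg)$.
Therefore the restriction $\lambda_N$ of $\lambda^N$ to $\{I>0\}$ has the same
null sets as $\{(gP)^N\}$. For $B=\{y\in C\}$ with $C$ compact, the right side is
the $\nu$-measure of the preimage of $C$ in $\G$, which is finite. So the
posterior $\pi_x$ is defined $\lambda_N$-a.e. For each $g$ we have
$\pi_{gx}=g\pi_x$ a.e. After a change on a null set this holds identically on an
invariant conull set (Zimmer (1984), Proposition B.5).

\begin{lm}\label{lm:post}
Let $N\ge n$. A sufficient equivariant statistic $T$ exists if and only if
$\pi_x$ lies a.e.\ in a single orbit. In that case every invariant event $B$ has
conditional probability $P^N(B)$ given $T$, under every $(gP)^N$.
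\end{lm}

\begin{proof}
If $T$ exists, the factorization theorem gives $\pi_x=\Pi(T(x))$ a.e.\ for some
map $\Pi$. By Fubini's theorem, almost every $x$ satisfies $g\pi_x=\Pi(gT(x))$
for a.e.\ $g$. If $x,x'$ are two such points and $T(x')=g_0T(x)$, it follows that
$\pi_{x'}=g_0\pi_x$.

Conversely, if $\pi_x$ lies in one orbit, then $T(x)=\pi_x$ is an equivariant
statistic. The density of $(gP)^N$ with respect to $I\lambda^N$ is a function of
$T$ for a.e.\ $g$, and for all $g$ by continuity. So $T$ is sufficient.

Finally, if $b(T)$ is a common version of the conditional probability of $B$,
then so is $b(gT)$ for every $g$. Since $\G$ is transitive on $\G/\G_0$, the
function $b$ is a.e.\ constant.
\end{proof}

\begin{rem}\label{rem:dec}
Suppose that $P$ has a density $f$ with respect to a relatively invariant measure
with multiplier $\chi$. Suppose also that, off an invariant null set, $\X^N$ has
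a bimeasurable orbital decomposition $x\leftrightarrow(T,z)$ with compact
isotropy group. If $P^N$ is decomposable, that is, $\prod f(x_i)=f_1(T)f_2(z)$,
then $T$ is a sufficient equivariant statistic. For free actions the converse
holds after a change of cross section. Indeed, by Lemma \ref{lm:post} we can move
almost every $z$ measurably within its orbit so that $\pi_z$ is a fixed measure
$\psi\nu$. Then $\prod f(g^{-1}z_i)=\chi(g)^N\psi(g)I(z)$, where $I$ is computed
from the densities $\chi(g)^{-1}f(g^{-1}\cdot)$.
\end{rem}

\subsection{Log-convex models}

If $\rho(Q,Q')>0$, put $Q\circ Q'=\sqrt{dQ\,dQ'}/\rho(Q,Q')$. Following
Csisz\'ar and Mat\'u\v s (2003), we call a closed family {\it log-convex} if it
is closed under this operation. Its members need not be mutually absolutely
continuous. By iteration and dominated convergence, for members $Q_i$ of a
log-convex family,
\begin{equation}\label{eq:means}
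\prod_i(dQ_i)^{a_i}\ \text{ is zero or proportional to a member}
\qquad\Big(a_i>0,\ \sum a_i=1\Big).
\end{equation}

\begin{theorem}\label{th:logconvex}
Under Assumption \ref{as} the following are equivalent.
\begin{enumerate}
\item[{\rm(i)}] There is a sufficient equivariant statistic for sample size $2n$.
\item[{\rm(ii)}] There is one for every sample size $N\ge n$.
\item[{\rm(iii)}] $\PP$ is log-convex.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i).

{\it (i) implies (iii).} We first pass to larger samples. Since
$L_{(x,x')}=L_xL_{x'}$, Lemma \ref{lm:post} gives an orbit $\M$ of probability
measures on $\G$ such that $\pi_x\circ\pi_{x'}\in\M$ for
$\lambda_n\times\lambda_n$-almost all pairs with $\rho(\pi_x,\pi_{x'})>0$. Let
$\mathcal S$ be the topological support of the image of $\lambda_n$ under
$x\mapsto\pi_x$. The operation $\circ$ is continuous where $\rho>0$, and $\M$ is
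closed. Hence $\pi\circ\pi'\in\M$ for all $\pi,\pi'\in\mathcal S$ with
$\rho(\pi,\pi')>0$. Taking $\pi=\pi'$ gives $\mathcal S\subset\M$, and equality
holds because $\mathcal S$ is invariant. Thus
\begin{equation}\label{eq:M}
\text{the posteriors for sample size $n$ form a log-convex orbit } \M .
\end{equation}
By \eqref{eq:means}, almost every posterior for size $N=kn$ is proportional to
$\psi^k\nu$ with $\psi\nu\in\M$. These measures form one orbit. So a sufficient
equivariant statistic $T$ exists for each such $N$.

Now let $P'=g_1P\circ g_2P$. Choose a countable mixture of the $(gP)^N$ that is
equivalent to $\lambda_N$. With respect to it, each $(gP)^N$ has a density
depending only on $T$, and hence so does $P'^N$. By Lemma \ref{lm:post}, $P'^N$
and $P^N$ agree on invariant events.

Let $X_1,X_2,\ldots$ be i.i.d.\ with law $P$, and draw $\gamma$ uniformly from
the compact coset $y(X_1,\ldots,X_n)$. Define $X_i'$ and $\gamma'$ in the same
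way from $P'$. The conditional law of $(\gamma^{-1}X_i)_{i\le N}$ given
$(X_i)_{i\le N}$ is an invariant function of the sample. Therefore the sequences
$(\gamma^{-1}X_i)$ and $(\gamma'^{-1}X_i')$ have the same law. Their empirical
measures converge weakly to $\gamma^{-1}P$ and $\gamma'^{-1}P'$ almost surely.
Hence $\gamma'^{-1}P'\in\PP$ almost surely, and $P'\in\PP$.

{\it (iii) implies (ii).} Work under $P^N$ and put $\Lambda_g=L_x(g)/L_x(e)$. Let
$B$ be invariant, and let $a_i>0$ with $\sum a_i<1$. By \eqref{eq:means}, the
measure $\prod\Lambda_{g_i}^{a_i}\,P^N$ is a multiple of some $(gP)^N$. Hence
\[
E\Big[1_B\prod\Lambda_{g_i}^{a_i}\Big]=P^N(B)\,E\prod\Lambda_{g_i}^{a_i}.
\]
These Mellin transforms determine the law of $(\Lambda_{g_i})$ on the set where
all components are positive. Using all subfamilies and inclusion--exclusion, we
see that $B$ is independent of the process $(\Lambda_g)$.

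Up to null sets, $\pi_x$ is measurable with respect to this process. So every
invariant event determined by $\pi_x$ has probability $0$ or $1$. The orbits of
absolutely continuous probability measures on $\G$ are closed orbits of an
isometric action, so they form a separable metric space. Hence one of them
carries $\pi_x$ under $P^N$, and by invariance under every $(gP)^N$. Now apply
Lemma \ref{lm:post}.
\end{proof}

We cannot replace $2n$ by $n$. In every location-scale family with a density,
the order statistic of two observations is a sufficient equivariant statistic.

\section{Hierarchical structure of log-convex models}

We now classify log-convex models of Lie groups. Inequalities, minima $\wedge$
and maxima $\vee$ of vectors are taken coordinatewise. A superscript $\circ$ on a
group denotes its identity component. A function is {\it relatively invariant} if
each group element multiplies it by a positive constant.

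\subsection{Three types of distributions}

We describe three types of laws for a pair
$(\phi,u)\in\R^q\times[0,\infty)^r$. Such a law is determined by the transform
$E[e^{\theta\cdot\phi};u\ge\tau]$ for small $\theta$ and all $\tau\ge0$, provided
that this is finite.

Let $\HH$ be a connected Lie group acting affinely on $\R^q$. Call $\phi$
{\it homogeneous} under $\HH$ if it is not concentrated on a hyperplane, the set
$\Theta=\{\theta:Ee^{\theta\cdot\phi}<\infty\}$ is open, and the laws of $g\phi$,
$g\in\HH$, are exactly the exponential tilts of the law of $\phi$. Then $\HH$
acts affinely and transitively on $\Theta$.

A homogeneous $\phi$ gives no mass to any hyperplane. Otherwise, consider the
affine subspaces of least dimension that have positive mass. There are countably
many, so each is invariant under the connected group $\HH$. Its probability is
then the same under all tilts, and completeness forces it to be one.

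\medskip\noindent{\it Exponential type.}
Let $E_1,\ldots,E_r$ be independent standard exponential variables, independent
of a random vector $R$, and let $v_1,\ldots,v_r\in\R^q$. Let
$\beta_1,\ldots,\beta_r$ be affine functions on $\R^q$, each constant along every
$v_j$, with $\beta_j(R)>0$. Put
\begin{equation}\label{eq:typeE}
\phi=R+\sum_jE_jv_j,\qquad u_j=E_j/\beta_j(R).
\end{equation}
We require that $\phi$ be homogeneous, and that the functions $\beta_j$ on $\R^q$
and $\alpha_j(\theta)=1-v_j\cdot\theta$ on $\Theta$ be relatively invariant. The
transform is
\begin{equation}\label{eq:trE}
E[e^{\theta\cdot\phi};u\ge\tau]
=E\exp\Big\{\theta\cdot\phi-\sum_j\tau_j\alpha_j(\theta)\beta_j(\phi)\Big\}.
\end{equation}
For $r=0$ this includes the normal, gamma, Wishart and Riesz families. The case
$\phi=u=E_1$ is the exponential law with unknown location and scale. The case
$\phi=(x,E_1)$, $u=E_1/x$, with $x$ gamma distributed, is regression on $x$ with
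exponential errors.

\medskip\noindent{\it Simplex type.}
Here $q=0$, $r\ge1$ and
\begin{equation}\label{eq:typeS}
P(u\ge\tau)=\Big(1+c\sum_j\tau_j\Big)_+^{-1/c},\qquad c\ne0.
\end{equation}
This is a survival function if and only if $c(r-1)\ge-1$ (the Clayton family; see
McNeil and Ne\v slehov\'a (2009)). It gives a multivariate Pareto law for $c>0$
and a Dirichlet law for $c<0$, including the uniform law on a simplex.

\medskip\noindent{\it Planar type.}
Here $q=r=2$ and, with $\alpha_j=1-\theta_j$ and $s>0$,
\begin{equation}\label{eq:typeP}
E[e^{\theta\cdot\phi};u\ge\tau]=
\left\{\frac{(1-\tau_1\tau_2)_+}
{(\alpha_2+\tau_1\alpha_1)(\alpha_1+\tau_2\alpha_2)}\right\}^s .
\end{equation}
By Laplace inversion, this says that $\phi_1,\phi_2$ are independent gamma
variables of shape $s$ and that
\[
P(u\ge\tau\mid\phi)=\Big(1+\frac{t_1}{1-t_1}+\frac{t_2}{1-t_2}\Big)^{1-s}
1\{t_1,t_2<1\},\qquad
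t_1=\frac{\tau_1\phi_2}{\phi_1},\quad t_2=\frac{\tau_2\phi_1}{\phi_2}.
\]
So the law exists if and only if $s\ge1$. For $s=1$ we have $\phi=(E_1,E_2)$ and
$u=(E_1/E_2,E_2/E_1)$.

\begin{prop}\label{pr:conv}
A law of any of these types generates, under a suitable connected Lie group, a
log-convex model satisfying Assumption \ref{as}. The same holds for finite
products of such laws.
\end{prop}

\begin{proof}
In each case the orbit will consist of all normalizable tilts and truncations of
one $\sigma$-finite measure. It is then dominated and log-convex. For products,
take the product group.

{\it Simplex type.} Use the maps $u\mapsto au+b$ with $a=1+c\sum b_j>0$. The
image of \eqref{eq:typeS} has survival function proportional to
$(1+c\sum\tau_j)_+^{-1/c}$ on $\tau\ge b$. So the images are proportional to the
restrictions of one measure to the orthants $\{u\ge b\}$. The minimum of two
observations lies a.s.\ in the half-space $1+c\sum b_j>0$, on which the group is
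simply transitive. It is therefore an equivariant statistic.

{\it Planar type.} Regard $u$ as the sector spanned by $(1,u_2)$ and $(u_1,1)$,
and let $GL(2)^\circ$ act on points and sectors. Put $\mu=e^{\phi_1+\phi_2}P$.
If the sector $C$ in the quadrant is spanned by $a$ and $b$, then
\eqref{eq:typeP} reads
\[
\int_{\{u\subset C\}}e^{-\alpha\cdot\phi}\,d\mu
=\left\{\frac{|\det(a,b)|}{(\alpha\cdot a)(\alpha\cdot b)}\right\}^s.
\]
Hence $\mu$ extends to a relatively invariant measure. The orbit consists of the
normalized measures $e^{-\alpha\cdot\phi}1\{u\subset C\}\mu$, where $C$ is any
sector of angle in $(0,\pi)$ and $\alpha$ is positive on $C\setminus\{0\}$. Two
such sectors with a common interior point meet in a third. For two observations,
take the unique $g$ that maps the quadrant to the convex hull of the observed
sectors and $(1,1)$ to the mean of $\phi$. This is an equivariant statistic.

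{\it Exponential type.} We may replace $\HH$ by its closure in the affine group.
Suppose that $g\in\HH$ multiplies $\alpha_j$ by $1/a_j$ and $\beta_j$ by $d_j$.
Then its linear part multiplies $v_j$ by $a_j$. The tilt that turns the law of
$\phi$ into that of $g\phi$ turns $E_j$ into $a_jE_j$. Comparing moment
generating functions, we see that it turns $R$ into $gR$. So this tilt is
realized by $(\phi,u_j)\mapsto(g\phi,a_ju_j/d_j)$. These maps normalize the group
of maps
\begin{equation}\label{eq:S}
S_\tau(\phi,u)=\Big(\phi+\sum_j\tau_j\beta_j(\phi)v_j,\ u+\tau\Big),
\qquad\tau\in\R^r,
\end{equation}
which fix $R$ and add $\tau_j\beta_j(R)$ to $E_j$. Extend the density of each
$E_j$ as $e^{-t}$ to the whole line, and call the resulting measure $\mu$. Under
the semidirect product, the orbit consists of all normalizable measures
$e^{\theta\cdot\phi}1\{u\ge\tau\}\mu$.

For a sample of size $N>q+r$, let $\hat\tau$ be the minimum of the $u$'s and
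apply $S_{-\hat\tau}$. All the new $\phi$'s lie in the closed convex support. By
lack of memory, those whose $u$ attains no minimum have a joint law absolutely
continuous with respect to the product law. So they lie on no hyperplane, and the
new sample mean is interior to the convex support. It is then the mean of a
unique tilt. The image of this tilt under $S_{\hat\tau}$ is an equivariant
statistic with values in the model. The stabilizer is compact because $\phi$ is
nondegenerate.
\end{proof}

Our main result is the converse.

\begin{theorem}\label{th:main}
Let $\G$ be a Lie group. Suppose that Assumption \ref{as} holds and that there is
a sufficient equivariant statistic for sample size $2n$. Then there are
statistics $\phi:\X\to\R^q$ and $u:\X\to[0,\infty)^r$, with $q+r=\dim\PP$, that
have the following properties.
\begin{enumerate}
\item[{\rm(i)}] For small $\theta$ and all $\tau\ge0$ with $P(u\ge\tau)>0$, the
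distribution
\[
P_{\theta,\tau}\propto e^{\theta\cdot\phi}\,1\{u\ge\tau\}\,P
\]
belongs to $\PP$. For small $\theta$ and small $\tau>0$ these distributions form
a chart of $\PP$.
\item[{\rm(ii)}] Under $P$, the coordinates of $(\phi,u)$ split into independent
groups, each of exponential, simplex or planar type.
\end{enumerate}
\end{theorem}

The translates of the chart in (i) cover $\PP$. The proof takes up the rest of
this section. By Theorem \ref{th:logconvex}, $\PP$ is log-convex.

\subsection{Intersections of supports}

By the {\it support} of $Q\in\PP$ we mean the set $\{dQ/d\lambda>0\}$ modulo null
sets. Let $A$ be the support of $P$. Its stabilizer is the closed subgroup
\[
\HH=\{g:(gP)(A)=(g^{-1}P)(A)=1\}\supset\K .
\]
The supports form the manifold $\V=\G/\HH$. Put $r=\dim\V$ and
$q=\dim\HH/\K$. For $\xi$ in the Lie algebra $\g$, let $\xi_B$ be the induced
tangent vector at $B\in\V$.

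Letting one weight tend to zero in \eqref{eq:means}, we obtain
\begin{equation}\label{eq:cond}
Q(\,\cdot\mid B)\in\PP\qquad\text{if } Q\in\PP,\ B\in\V,\ Q(B)>0.
\end{equation}
So $J(B,B')=B\cap B'$ belongs to $\V$ unless it is null. The measure in
\eqref{eq:cond} is continuous in $(Q,B)$, and $\PP\to\V$ has local sections.
Hence $J$ is continuous on an open set containing the diagonal. Also
$\rho(P,P(\cdot\mid B))^2=P(B)$, so \eqref{eq:proper} shows that
\begin{equation}\label{eq:compact}
\{B\in\V:B\subset A,\ P(B)\ge c\}\ \text{is compact for $c>0$, and shrinks to
$A$ as $c\uparrow1$.}
\end{equation}

\begin{lm}\label{lm:min}
Near $A$ there is an analytic chart $t$ of $\V$ in which
$t(B\cap B')=t(B)\wedge t(B')$. Elements of $\G$ near the identity act on each
coordinate separately.
\end{lm}

\begin{proof}
We may assume $r\ge1$.

{\it Step 1: common lower bounds.} We use three facts of dimension theory
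(Hurewicz and Wallman (1941), Theorems VI 7, III 4 and IV 3). A continuous map
from a compact metric space of dimension $d$ into an $r$-manifold has a fiber of
dimension at least $d-r$. Dimension is subadditive under products. An
$r$-dimensional subset of $\R^r$ has an interior point.

Let $W$ be a small closed ball about $A$. Intersection maps $W^{r+1}$
continuously into $\V$, so the fiber over some $B$ has dimension at least $r^2$.
This fiber lies in $U^{r+1}$, where $U=\{B'\in W:B'\supset B\}$. Since
$(r+1)(r-1)<r^2$, the set $U$ has dimension $r$, and so has an interior point.
Move this point to $A$ by a group element near the identity, and let $W$ shrink.
We find supports $B$ arbitrarily close to $A$, each contained in all members of
some neighborhood of $A$.

{\it Step 2: the infinitesimal order.} Let $\F$ be the set of functions
\[
F(B)=\int w(g)\,\mu(gB)\,\nu(dg),
\]
where $w\ge0$ is smooth with compact support and $\mu\ll\lambda$ is finite. These
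functions are smooth on $\V$, and the set $\F$ is invariant. Moreover
$B\subset B'$ if and only if $F(B)\le F(B')$ for all $F\in\F$. Put
\[
C_B=\{v\in T_B\V:dF(v)\ge0\text{ for all }F\in\F\}.
\]
This is an invariant field of closed convex cones, and curves with velocity in it
are increasing. Suppose that $dF(\xi_B)=0$ for all $F$. By invariance of $\F$,
each $F(\exp(a\xi)B)$ is constant in $a$, so $\xi_B=0$. Thus $C_B$ contains no
line, and near each point some $r$ members of $\F$ form a chart. We call such a
chart monotone.

We claim that $C_B$ has interior points. For $\xi\in\g$ form the essential
intersection
\[
D(a)=\bigcap_{0\le a'\le a}\exp(a'\xi)A .
\]
By Step 1 and \eqref{eq:compact}, $D(a)\in\V$ for small $a$, and $D(a)\to A$ as
$a\downarrow0$. The curve $D$ is decreasing, so a monotone chart shows that it is
differentiable almost everywhere. For $\epsilon>0$,
\[
D(a+\epsilon)\subset D(a)\cap\exp(\epsilon\xi)D(a).
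\]
At a point of differentiability, both $-D'(a)$ and $\xi_{D(a)}-D'(a)$ therefore
lie in $C_{D(a)}$. So $\xi_{D(a)}$ lies in the span of $C_{D(a)}$. These spans
form an invariant, hence continuous, subbundle. Letting $a\downarrow0$, we find
$\xi_A$ in the span of $C_A$. Since $\xi$ is arbitrary, the claim follows.

{\it Step 3: the cone is simplicial.} Order $T_B\V$ by $C_B$, and use a monotone
chart. Let $v_\epsilon\to v$ and $v'_\epsilon\to v'$, and define $z_\epsilon$ by
\[
(B+\epsilon v_\epsilon)\cap(B+\epsilon v'_\epsilon)=B+\epsilon z_\epsilon .
\]
Suppose that $v-w$ and $v'-w$ are interior to $C_B$. For small $\epsilon>0$ the
segments from $B+\epsilon w$ to the two sets on the left are increasing, so
$B+\epsilon w\subset B+\epsilon z_\epsilon$. Hence $z_\epsilon$ is bounded, and
every limit point $z$ satisfies $w\le z$, $z\le v$ and $z\le v'$. So $z$ is the
greatest lower bound of $v$ and $v'$. Thus $T_B\V$ is a vector lattice, and
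\begin{equation}\label{eq:first}
(B+\epsilon v+o(\epsilon))\cap(B+\epsilon v'+o(\epsilon))
=B+\epsilon(v\wedge v')+o(\epsilon).
\end{equation}
By Yudin's theorem, a finite-dimensional vector lattice with closed cone is
isomorphic to $\R^r$ (Schaefer (1974), Section II.3). Transporting by the group,
we obtain analytic one-forms $\omega_1,\ldots,\omega_r$ near $A$, forming a
coframe, with $C_B=\{\omega_1\ge0,\ldots,\omega_r\ge0\}$.

{\it Step 4: the derivative of $J$.} Choose $\xi$ with $\xi_A$ interior to $C_A$.
There is a constant $L$ such that
\[
\exp(-L\delta\xi)B_1\subset B_2\subset\exp(L\delta\xi)B_1
\]
whenever $B_1,B_2$ are near $A$ and at distance at most $\delta$, with $\delta$
small. These inclusions pass to intersections. A monotone chart then shows that
$J$ is Lipschitz near $(A,A)$, hence differentiable almost everywhere.

The map $J$ commutes with componentwise intersection of pairs. By
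\eqref{eq:first}, its derivative at $(B,B')$, when it exists, preserves $\wedge$.
A linear functional on $\R^{2r}$ that preserves minima is a nonnegative multiple
of a coordinate. So $\omega_j\circ dJ$ is a nonnegative multiple of some
$\omega_i$, taken at $B$ or at $B'$.

Let $N_j(B)$ be the ray in $\g^*$ spanned by $\xi\mapsto\omega_j(\xi_B)$. Since
$dJ(\xi_B,\xi_{B'})=\xi_{B\cap B'}$, the ray $N_j(B\cap B')$ equals $N_i(B)$ or
$N_i(B')$. The rays $N_1(A),\ldots,N_r(A)$ are distinct, so $i=j$ near $(A,A)$.
By continuity,
\begin{equation}\label{eq:N}
N_j(B\cap B')\in\{N_j(B),N_j(B')\}\qquad\text{for all $B,B'$ near $A$.}
\end{equation}

{\it Step 5: integrability.} Let $(x_i)$ be the basis of $T_A\V$ dual to
$(\omega_i)$. Apply \eqref{eq:first} and \eqref{eq:N} to $A-\epsilon x_i$ and
$A-\epsilon x_l$ with $i\ne l$. This gives $dN_j(x_i)=0$ or $dN_j(x_l)=0$. So
$dN_j$ has rank at most one at $A$.

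Take a nonzero $\ell\in N_j(A)$. The map $N_j$ is locally equivariant for the
coadjoint action, so $dN_j(\xi_A)$ is the restriction of $-\ell([\xi,\cdot\,])$
to $\ker\ell$. Hence the alternating form $\ell([\cdot,\cdot])$ on $\ker\ell$ has
rank at most one, and therefore vanishes. So $\ker\ell$ is a subalgebra, which
means that $\ker\omega_j$ is integrable.

Choose analytic coordinates $t_j$ with $dt_j$ a positive multiple of $\omega_j$.
Elements near the identity preserve each $\ker\omega_j$, so they act
coordinatewise. By Step 4, the Lipschitz function $t_j(B\cap B')$ depends only on
$t_j(B)$ and $t_j(B')$. If $B$ and $B'$ differ only in the $j$th coordinate, they
are nested. So this function is the minimum.
\end{proof}

\subsection{The truncated exponential form}

\begin{lm}\label{lm:chart}
There is an analytic chart of $\PP$, defined near $0\in\R^q\times\R^r$, of the
form
\begin{equation}\label{eq:chart}
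P_{\theta,\tau}=\exp\{\theta\cdot\phi-\kappa(\theta,\tau)\}\,1_{A_\tau}\,\mu,
\qquad A_\tau\cap A_{\tau'}=A_{\tau\vee\tau'},
\end{equation}
with $P_{0,0}=P$, $\kappa(0,0)=0$ and $\kappa$ analytic. Each $g$ near the
identity acts by
\begin{equation}\label{eq:sym}
(\theta,\tau)\mapsto(g^0(\theta),g^1(\tau_1),\ldots,g^r(\tau_r)),
\end{equation}
where $g^0$ and $\kappa\circ g-\kappa$ are affine functions of $\theta$ alone.
Under $P$, the statistic $\phi$ is homogeneous under $\HH^\circ$.
\end{lm}

\begin{proof}
The members of $\PP$ with support $A$ form the $q$-manifold $\HH P$. Their
log-densities with respect to $P$, taken modulo constants, form a convex set.
Every simplex in this set maps continuously and injectively into $\HH P$, so the
set has finite dimension. Thus $\HH P$ consists of the tilts
$P_\theta\propto e^{\theta\cdot\phi}P$, $\theta\in\Theta$, where $\phi$ is not
concentrated on a hyperplane and $\Theta$ is convex with interior points.

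The span of $1$ and the components of $\phi$ is $\HH$-invariant. So $\HH$ acts
affinely on the values of $\phi$, and affinely and transitively on $\Theta$. In
particular $\Theta$ is open. Convergence of the $P_\theta$ implies convergence in
probability of their log-densities. Hence $\theta\mapsto P_\theta$ is a
homeomorphism, and $\dim\Theta=q$. If $Ee^{\theta\cdot\phi}<\infty$, the segment
from $0$ to $\theta$ cannot leave $\Theta$, because $\PP$ is closed. As $\Theta$
is connected, $\phi$ is homogeneous under $\HH^\circ$.

Let $A_\tau$ be the support with coordinates $t(A)-\tau$. For small $\theta$ and
small $\tau\ge0$, the measures $P_\theta(\cdot\mid A_\tau)$ lie in $\PP$ by
\eqref{eq:cond}. They are distinct, since $\phi$ is still nondegenerate on
$A_\tau$. By invariance of domain they form a topological chart for $\tau>0$.
Move one point of this chart to $P$ by a group element and recenter. This gives
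\eqref{eq:chart} with $\kappa$ continuous. By comparing dimensions, the tilts of
$P$ by the new $\phi$ again form $\HH P$.

We have $P_{\theta,\tau}\circ P_{\theta',\tau'}
=P_{(\theta+\theta')/2,\,\tau\vee\tau'}$. Each $g$ preserves $\circ$ and $\rho$.
So both the $\theta$-component of $g$ and the function $\kappa\circ g-\kappa$
solve
\[
2\psi\big((\theta+\theta')/2,\ \tau\vee\tau'\big)
=\psi(\theta,\tau)+\psi(\theta',\tau').
\]
Taking $\theta=\theta'$ and $\tau\le\tau'$ shows that $\psi$ does not depend on
$\tau$. Being continuous, it is then affine. Together with Lemma \ref{lm:min},
this proves \eqref{eq:sym}.

The maps $(\theta,k)\mapsto(g^0(\theta),\,k+(\kappa\circ g-\kappa)(\theta))$
define a continuous, hence analytic, local homomorphism from $\G$ into the affine
group of $\R^{q+1}$. So the orbit map of the origin in the chart is analytic. It
is open and has constant rank, so it is a submersion. Hence the chart and
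$\kappa$ are analytic.
\end{proof}

\subsection{Determination of the normalizing function}

Write $\nabla$ for differentiation in $\theta$, and put
$\partial_b=b\cdot\nabla$ for vectors $b$ and
$\partial_j=\partial/\partial\tau_j$ for indices $j$. We identify $\g$ with the
transitive algebra of vector fields that it induces in the chart. They have the
form
\[
\xi=\xi^0(\theta)\cdot\nabla+\sum_j\xi^j(\tau_j)\partial_j,\qquad
\xi\kappa=\ell_\xi(\theta),
\]
with $\xi^0$ and $\ell_\xi$ affine. Put $h_j=-\partial_j\kappa$ and
$\omega=\sum h_j\,d\tau_j$, so that
\begin{equation}\label{eq:omega}
\omega(\xi)=\xi^0\cdot\nabla\kappa-\ell_\xi .
\end{equation}
The positive definite form $\nabla^2\kappa$ and each form $h_j\,d\tau_j$ are
invariant. The function $h_j$ is nonnegative and not identically zero, so it is
positive by transitivity.

The function $\kappa_0=\kappa(\cdot,0)$ is the cumulant function of $\phi$, and
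it is analytic on all of $\Theta$. By \eqref{eq:omega}, $h_j(\cdot,0)$ extends
analytically to $\Theta$. The extension is relatively invariant under
$\HH^\circ$, and hence positive.

Call an index $j$ {\it plain} if $\nabla h_j\equiv0$, and {\it coupled}
otherwise. For a coupled index, $\nabla h_j$ vanishes nowhere. Let $\g_j$ be the
subalgebra of those $\xi$ with $\xi^i(0)=0$ for all $i\ge1$, $i\ne j$.

\begin{lm}\label{lm:one}
Let $j$ be coupled. There are a constant $c_j\ge0$ and a choice of the coordinate
$\tau_j$, with $h_j(0,0)=1$, such that the following hold.
\begin{enumerate}
\item[{\rm(a)}] The function $e_j=\partial_j\log h_j+c_jh_j$ depends only on
$\tau$, and it vanishes on the $\tau_j$-axis.
\item[{\rm(b)}] If $c_j=0$, then $h_j$ is affine in $\theta$.
\item[{\rm(c)}] If $c_j>0$, there is $\eta_j\in[\g_j,\g_j]$ with
\begin{equation}\label{eq:eta}
\eta_j^j=1,\qquad\eta_j^0=\alpha_j(\theta)b_j,\qquad
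\eta_j\kappa=-\alpha_j(\theta)\beta_j(0).
\end{equation}
Here $\alpha_j(\theta)=1-v_j\cdot\theta$ and $\beta_j(m)=b_j\cdot m+\beta_j(0)$
are relatively invariant under $\HH^\circ$, and $v_j\cdot b_j=0$. Moreover
$\alpha_j\partial_{b_j}(1/h_j)=-c_j$ at $\tau=0$.
\end{enumerate}
\end{lm}

\begin{proof}
Restrict to the slice where $\tau_i=0$ for $i\ne j$. The algebra $\g_j$ is
transitive on it. Write $\tau,h$ for $\tau_j,h_j$, and put $h_0=h(\cdot,0)$.

By Lie's theorem (Olver (1995), Chapter 2), a transitive finite-dimensional
algebra of vector fields on a line is spanned, in a suitable coordinate, by the
first one, two or three of $\partial_\tau,\tau\partial_\tau,\tau^2\partial_\tau$.
Apply this to the fields $\xi^j\partial_\tau$, $\xi\in\g_j$.

Suppose that all three occur. By Levi's theorem they lift to a copy of
$\mathfrak{sl}_2$ in $\g_j$. Let $\xi$ be the lift of
$-(1+\tau^2)\partial_\tau$. This element has periodic flow in every
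finite-dimensional representation of $\mathfrak{sl}_2$. So the affine field
$\xi^0\cdot\nabla+\ell_\xi\,\partial/\partial k$ on $\R^{q+1}$ has periodic flow.
By \eqref{eq:omega}, the function $\kappa_0(\theta)-k$ has derivative
$-h_0(\theta)<0$ along this flow, as long as $\theta\in\Theta$. A trajectory
cannot leave $\Theta$, since Fatou's lemma would give
$Ee^{\theta\cdot\phi}<\infty$ at the exit point. This contradicts periodicity.

So $\g_j$ acts affinely on $\tau$. Scale $\tau$ so that $h_0(0)=1$. The function
$\partial_\tau h/h^2$ is invariant, hence equal to a constant $-c$. The resulting
identity $\nabla\partial_j\log h_j=-c\nabla h_j$ is preserved by the maps
\eqref{eq:sym}, so it also holds off the slice. This proves (a), apart from the
sign of $c$. On the slice, $h=h_0/(1+c\tau h_0)$.

Choose $\zeta\in\g_j$ with $\zeta^0(0)=0$ and $\zeta^j(0)\ne0$, and write
$\zeta^0=Z\theta$. This field is tangent to the line $\theta=0$ and preserves
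$d\tau/(1+c\tau)$ there. So $\zeta^j$ is a multiple of $1+c\tau$.

Suppose that $c=0$, and take $\zeta^j=1$. Invariance of $\nabla^2\kappa$ gives
\[
\nabla^2\kappa_0(0)-\tau\nabla^2h_0(0)
=e^{-\tau Z^t}\,\nabla^2\kappa_0(0)\,e^{-\tau Z}.
\]
By analyticity this holds for all real $\tau$. The right side is positive
definite, so $\nabla^2h_0(0)=0$. Transitivity now gives (b).

Suppose that $c\ne0$. Put
\[
\sigma=1+c\tau,\qquad w=1/h_0-1,\qquad\psi=\kappa_0-c^{-1}\log h_0 .
\]
Then $\kappa=\psi-c^{-1}\log(w+\sigma)$ and $h=1/(w+\sigma)$. Normalize $\zeta$
so that $\zeta\sigma=\sigma$. Invariance of $h\,d\tau$ gives $\zeta w=w$, and
then $\zeta\psi$ is affine. At $\theta=0$ we have
$\nabla^2\kappa_0=G_0+G_1+G_2$, where
\[
G_0=\nabla^2\psi,\qquad G_1=-c^{-1}\nabla^2w,\qquad G_2=c^{-1}dw\otimes dw,
\]
and $G_i(Zx,x')+G_i(x,Zx')=iG_i(x,x')$.

Let $V_a$ be the sum of the real generalized eigenspaces of $Z$ for the
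eigenvalues with real part $a$. Then $G_i(V_a,V_{a'})=0$ unless $a+a'=i$. Since
$G_0+G_1+G_2$ is positive definite, only $V_0,V_{1/2},V_1$ can be nonzero, and
$G_{2a}$ is positive definite on $V_a$. We have $dw\ne0$ and $dw\circ Z=dw$, so
$V_1\ne0$. As $G_2$ has rank one, $V_1$ is a line $\R b$, and $c>0$.

We have $[\zeta^j\partial_\tau,\partial_\tau]=-\partial_\tau$. So the generalized
$(-1)$-eigenspace of $\operatorname{ad}\zeta$ in $\g_j$ contains an element
$\eta$ with $\eta^j=1$, and $\eta\in[\g_j,\g_j]$. On linear fields mapping $V_a$
into $V_{a'}$, the eigenvalues of $\operatorname{ad}\zeta$ have real part $a-a'$.
On constant fields in $V_{a'}$ they have real part $-a'$. Hence
$\eta^0=\alpha(\theta)b$, where $\alpha$ is affine and $\partial_b\alpha=0$.
Invariance of $h\,d\tau$ gives $\eta(w+\sigma)=0$, that is,
$\alpha\,\partial_bw=-c$. Scale $b$ so that $\alpha(0)=1$.

The function $(\zeta+1)\partial_b\psi=\partial_b\zeta\psi$ is constant. On
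homogeneous polynomials in $\theta$, the eigenvalues of $\zeta$ have nonnegative
real part. So $\partial_b\psi$ is a constant, which we call $-\beta(0)$. Then
$\eta\kappa=\eta\psi=-\alpha\beta(0)$, which proves \eqref{eq:eta}.

It remains to prove relative invariance. At $\theta=0$ the set
\[
\{x:\nabla^2\psi(x,x)=\nabla^2w(x,x)=0\}
\]
is the line $V_1$. The group $\HH^\circ$ multiplies $w+1$ by constants and
changes $\psi$ by affine functions. So these sets form an invariant line field.
Since $\partial_b^2\psi=\partial_b^2w=0$ identically, the line is $\R b$
everywhere. Thus $b$ is an eigenvector for the linear parts of $\HH^\circ$. Hence
$\alpha=-c/\partial_bw$ is relatively invariant. By \eqref{eq:omega}, so is
$\beta(\nabla\kappa_0)=h_0/\alpha$, and $\nabla\kappa_0$ is the mean of $\phi$.
\end{proof}

\begin{lm}\label{lm:split}
After an affine change of $\phi$ and increasing changes of the $\tau_j$, the
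function $e^\kappa$ is, near $0$, a product of expressions \eqref{eq:trE},
\eqref{eq:typeS} and \eqref{eq:typeP} in disjoint sets of variables. In the
factor \eqref{eq:trE}, $\phi$ is homogeneous, the $\alpha_j$ and $\beta_j$ are
relatively invariant, and each $\beta_i$ is constant along every $v_j$.
\end{lm}

\begin{proof}
{\it Step 1: classes of indices.} For $i\ne j$ the function
$\partial_i\partial_j\kappa/(h_ih_j)$ is invariant, hence a constant
$c_{ij}=c_{ji}$. Thus
\begin{equation}\label{eq:cij}
\partial_i\log h_j=-c_{ij}h_i .
\end{equation}
For distinct $i,j,l$, compute $\partial_l\partial_i\log h_j$ in both orders. This
gives $c_{il}(c_{ij}-c_{lj})=0$. So the indices fall into classes such that
$c_{ij}=0$ between classes, while $c_{ij}$ has one nonzero value $c$ within each
class. For a class with one element put $c=1$.

It follows that $\kappa=\kappa_0+\sum_B\kappa_B$, where $\kappa_B$ depends on
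$\theta$ and on the $\tau_j$ of the class $B$, and vanishes when these are zero.
All mixed $\tau$-derivatives of $e^{-c\kappa_B}$ vanish, so
\begin{equation}\label{eq:add}
e^{-c\kappa_B}=1+\sum_{j\in B}f_j(\theta,\tau_j),\qquad f_j(\theta,0)=0 .
\end{equation}
By \eqref{eq:cij}, a class with a plain index has only plain indices. For such a
class, take $f_j/c$ as the new coordinate $\tau_j$. This gives a factor
\eqref{eq:typeS}. From now on we set the plain coordinates equal to zero and keep
only the fields tangent to this slice.

{\it Step 2: exceptional pairs.} Combining \eqref{eq:cij} with Lemma
\ref{lm:one}(a), we get
\begin{equation}\label{eq:comp}
c_{ij}(c_{ij}-c_j)h_ih_j=\partial_ie_j\qquad(i\ne j).
\end{equation}
Call $j$ {\it ordinary} if $c_{ij}\in\{0,c_j\}$ for all $i\ne j$. Suppose that
$j$ is not ordinary. Then $h_ih_j$ is independent of $\theta$ for every other $i$
in its class. So is
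\[
\partial_i\log(h_ih_j)=e_i-(c+c_i)h_i,
\]
whence $c_i=-c$. Likewise $c_j=-c$. So no member of the class is ordinary. A
third member $l$ would make $h_i^2=(h_ih_j)(h_ih_l)/(h_jh_l)$ independent of
$\theta$, which is impossible. The class is therefore a pair $\{i,j\}$, which we
call {\it exceptional}.

For such a pair put $s=1/c_i>0$, $t_i=\tau_i/s$, $t_j=\tau_j/s$ and
$z=h_i(\theta,0)=1/h_j(\theta,0)$. On the two axes, $\kappa_B$ equals
$-s\log(1+t_iz)$ and $-s\log(1+t_j/z)$. By \eqref{eq:add},
\begin{equation}\label{eq:pair}
\kappa_B=s\log\frac{1-t_it_j}{(1+t_iz)(1+t_j/z)} .
\end{equation}
The invariant Lorentz metric $h_ih_j\,d\tau_id\tau_j$ is a multiple of
$dt_idt_j/(1-t_it_j)^2$. Its Killing fields are spanned by
\begin{equation}\label{eq:killing}
\partial_{t_i}-t_j^2\partial_{t_j},\qquad
\partial_{t_j}-t_i^2\partial_{t_i},\qquad
t_i\partial_{t_i}-t_j\partial_{t_j}.
\end{equation}

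{\it Step 3: the $\tau$-parts of the $\eta_j$.} Let $j$ be ordinary. By
\eqref{eq:comp} and Lemma \ref{lm:one}(a), $e_j=0$. Apply $\partial_j$ to the
invariance relation $\xi\log h_j=-(\xi^j)'$. This gives $(\xi^j)''=0$ for every
$\xi$. So for $l\ne j$ the algebra $\g_l$ acts on $\tau_j$ through multiples of
$\tau_j\partial_j$. Similarly, on an exceptional pair not containing $l$, it acts
through multiples of the last field in \eqref{eq:killing}. In both cases
$[\g_l,\g_l]$ acts trivially.

Consequently, if $j$ is ordinary and $c_j>0$, the $\tau$-part of $\eta_j$ is
$\partial_j$. For an exceptional pair, the $\tau$-parts of $\eta_i,\eta_j$ are
nonzero multiples of the first two fields in \eqref{eq:killing}.

If $c_j=0$, then $j$ is ordinary and alone in its class, and $h_j$ is an affine
function of $\theta$ only. In this case put $\alpha_j=h_j$, $b_j=0$, $\beta_j=1$
and $\eta_j=\partial_j$. This field may lie outside $\g$, but it satisfies
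\eqref{eq:eta} and preserves $\omega$.

{\it Step 4: the pairings.} Put $p_{ij}=v_i\cdot b_j$, and regard $\beta_i$ as
the function $\beta_i(\nabla\kappa)$. By \eqref{eq:omega},
$\omega(\eta_i)=\alpha_i\beta_i$. All the $\alpha_i$ and $\beta_i$ equal one at
the origin. From \eqref{eq:eta} we obtain $\eta_j\alpha_i=-p_{ij}\alpha_j$ and
$\eta_j\beta_i=p_{ji}\beta_j$. Since $\eta_j$ preserves $\omega$ and $p_{jj}=0$,
\begin{align}
\omega([\eta_j,\eta_i])&=p_{ji}\alpha_i\beta_j-p_{ij}\alpha_j\beta_i,
\label{eq:b1}\\
\omega([\eta_j,[\eta_j,\eta_i]])&=-2p_{ij}p_{ji}\alpha_j\beta_j .
\label{eq:b2}
\end{align}
Unless $\{i,j\}$ is an exceptional pair, the $\tau$-parts commute. Then both left
sides vanish, and $p_{ij}=p_{ji}=0$.

Let $\{i,j\}$ be exceptional. By \eqref{eq:killing}, the left side of
\eqref{eq:b2} is nonzero at the origin, and that of \eqref{eq:b1} vanishes on the
slice $\tau_i=\tau_j=0$. So $p_{ij}=p_{ji}\ne0$, and
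$\alpha_i\beta_j=\alpha_j\beta_i$ on this slice. There the product of these two
functions is $h_ih_j=1$. Hence
\begin{equation}\label{eq:recip}
\beta_j=1/\alpha_i,\qquad\beta_i=1/\alpha_j,\qquad z=\alpha_i/\alpha_j
\qquad(\tau_i=\tau_j=0).
\end{equation}
The last assertion of Lemma \ref{lm:one}(c) now gives $p_{ji}=c_i=1/s$.

{\it Step 5: splitting.} For each exceptional pair take
$\theta_i=v_i\cdot\theta$ and $\theta_j=v_j\cdot\theta$ as coordinates. Complete
them by linear coordinates $\theta'$ that vanish on $b_l$ for all exceptional
$l$. By Step 4 this is possible, and $\partial/\partial\theta_i=s\partial_{b_j}$.
Moreover, for ordinary $l$ the function $\alpha_l$ and the vector $b_l$ involve
only $\theta'$.

Integrate \eqref{eq:recip} and translate $\phi$ to remove a linear term. On the
slice $\tau_i=\tau_j=0$, the function $\kappa$ becomes
$-s\log(\alpha_i\alpha_j)$ plus a function of the other variables. Adding
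\eqref{eq:pair}, we obtain a factor \eqref{eq:typeP} in the variables $t_i,t_j$.

What remains is a function $\kappa'$ of $\theta'$ and the ordinary $\tau_j$. It
satisfies $(\partial_j+\alpha_j\partial_{b_j})\kappa'=-\alpha_j\beta_j(0)$, and
each $\alpha_i$ is constant along every $b_j$. Hence
\[
\kappa'(\theta',\tau)
=\kappa'\Big(\theta'-\sum_j\tau_j\alpha_j(\theta')b_j,\,0\Big)
-\sum_j\tau_j\alpha_j(\theta')\beta_j(0).
\]
This is \eqref{eq:trE} for the corresponding part $\phi'$ of $\phi$. The
exceptional $v_l$ are eigenvectors for the action of $\HH^\circ$ on $\phi$, since
the $\alpha_l$ are relatively invariant. So the action passes to the quotient by
their span, and $\phi'$ is homogeneous.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

It remains to extend Lemma \ref{lm:split} from small $\tau$ to all $\tau$. Let
$e^{\kappa^*}$ be the explicit product found there. Let $D$ be the set of
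$\tau\ge0$ with $1+c\sum\tau_j>0$ in each simplex factor and $\tau_i\tau_j<1$ in
each planar factor.

In the exponential factor, each $\beta_j$ is positive on the set of means of the
tilts, by relative invariance. This set is the interior of the convex support,
and hyperplanes have no mass. So $\beta_j(\phi)>0$ a.s. It follows from the three
formulas that, for small $\theta$ and all $\tau\in D$, the function $\kappa^*$ is
analytic, $\nabla^2\kappa^*$ is positive definite and $\partial_j\kappa^*<0$.
Thus
\[
\nabla^2\kappa^*+\sum_j(\partial_j\kappa^*)^2\,d\tau_j^2
\]
is an analytic Riemannian metric. Near $0$ it is invariant. So it is the germ of
an invariant, hence complete, metric on $\G^\circ/\K^\circ$, which covers the
component of $P$ in $\PP$.

An isometry from a connected open part of a simply connected analytic Riemannian
manifold into a complete one of the same dimension extends uniquely to a local
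isometry of the whole (Kobayashi and Nomizu (1963), Chapter VI, Theorem 6.3).
Apply this to the product of a small $\theta$-ball and an open box around
$[0,\tau^*]$, for each $\tau^*\in D$. We obtain an extension of
$P_{\theta,\tau}$ to all $\tau\in D$.

Translates of the chart \eqref{eq:chart} are related by maps of the form
\eqref{eq:sym} that change $\kappa$ by affine functions of $\theta$. By
analyticity, the extension with the function $\kappa^*$ is related to them in the
same way near every point. So the support $A_\tau$ of $P_{\theta,\tau}$ does not
depend on $\theta$, and $A_\tau\cap A_{\tau'}=A_{\tau\vee\tau'}$ for nearby
$\tau,\tau'$. For nearby $\tau\le\tau'$ we also have
\[
e^{\kappa^*(\theta,\tau')}P_{\theta,\tau'}
=e^{\kappa^*(\theta,\tau)}\,1_{A_{\tau'}}P_{\theta,\tau}.
\]
Induction over a fine grid in $[0,\tau]$ now gives two conclusions. The set
$A_\tau$ is the intersection of the supports at the projections of $\tau$ on the
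axes, and
\[
e^{\kappa^*(\theta,\tau)}P_{\theta,\tau}=e^{\theta\cdot\phi}\,1_{A_\tau}P .
\]

Let $u_j(x)$ be the supremum of the rational points of the $j$th axis of $D$
whose support contains $x$. Then $A_\tau=\{u\ge\tau\}$ a.s., which proves (i).
Moreover $E[e^{\theta\cdot\phi};u\ge\tau]=e^{\kappa^*(\theta,\tau)}$ on $D$. The
right side tends to zero at the boundary of $D$ in the orthant, so the left side
vanishes outside $D$. It also tends to zero as any $\tau_j\to\infty$, so $u$ is
finite. Hence the factors of Lemma \ref{lm:split} are the transforms of
independent groups of coordinates.

Finally, we derive the representation \eqref{eq:typeE} from \eqref{eq:trE}. By
uniqueness of Laplace transforms, \eqref{eq:trE} holds for all $\theta$.
Comparing transforms, we find that the map $S_\tau$ in \eqref{eq:S} carries
$e^{-\sum\tau_j\beta_j(\phi)}P$ to $1\{u\ge\tau\}P$, as measures on the values of
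$(\phi,u)$. The vector $R=\phi-\sum u_j\beta_j(\phi)v_j$ is fixed by $S_\tau$,
and $\beta_j(R)=\beta_j(\phi)$. Therefore
\[
P(u\ge\tau\mid R)=e^{-\sum\tau_j\beta_j(R)}.
\]
So the $E_j=u_j\beta_j(R)$ are independent standard exponential variables,
independent of $R$. This proves (ii). \qed

\begin{rem}\label{rem:hier}
The subgroup $\HH$ gives a decomposition into three parts, of the kind studied by
Kamiya and Takemura (2006). Let $T$ be a sufficient equivariant statistic. Under
$P^N$ the following are mutually independent: the sum $\sum\phi(X_i)$, the
$\HH$-invariant functions of $T$, and the $\G$-invariant functions of the sample.
Indeed, the sum is a.s.\ a function of $T$, and it is complete and sufficient for
$\HH P$. So the claim follows from Basu's theorem and Lemma \ref{lm:post}.
\end{rem}

\section{Examples}

We apply the general results to two actions of the general linear group and to
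finite groups.

\subsection{Samples under the general linear group}

\begin{lm}\label{lm:GL}
Let $\G=GL(p)^\circ$ with $p\ge2$, and let $\PP$ be a log-convex model satisfying
Assumption \ref{as}.
\begin{enumerate}
\item[{\rm(a)}] If $p\ge3$, or if $SO(p)$ fixes a member of $\PP$, then $r=0$.
\item[{\rm(b)}] If $r=0$, then some member of $\PP$ is $\etr(-S)\mu$, where $\mu$
is relatively invariant and $S$ is a symmetric matrix satisfying
\[
S(gx)=(\det g)^a\,\tilde gS(x)\tilde g^t\quad\text{a.e.}
\]
Here either $\tilde g=g$ for all $g$, or $\tilde g=(g^t)^{-1}$ for all $g$. The
scalar matrices act nontrivially on $S$.
\end{enumerate}
\end{lm}

\begin{proof}
(a) By Lie's theorem, $\mathfrak{sl}_p$ acts trivially on each $\tau_j$ when
$p\ge3$. For $p=2$ a nontrivial action would be the projective one, in which
rotations have no fixed point. So in both cases $SL(p)\subset\HH$.

If $r>0$, then $\HH^\circ=SL(p)$ is transitive on $\Theta$, and $q>0$ because
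$\K$ is compact. By complete reducibility, the action of $SL(p)$ on
$(\theta,k)\in\R^{q+1}$ fixes a function $k-\ell(\theta)$ with $\ell$ affine.
Then $\kappa_0-\ell$ is constant, contrary to strict convexity.

(b) By averaging, $SO(p)$ fixes a point of $\Theta$. Since it is a maximal
compact subgroup, $\Theta\cong\G/SO(p)$. So, as an $SO(p)$-module, $\R^q$ is the
sum of a line and the irreducible module of traceless symmetric matrices.

Take a point fixed by $SL(p)$ as origin. The line is not fixed by $SL(p)$, since
it meets $\Theta$. So the $SL(p)$-module $\R^q$ is irreducible. It has an
$SO(p)$-fixed vector, so its highest weight is twice a dominant weight (Helgason
(1984), Chapter V, Theorem 4.1). As $q=p(p+1)/2$, Weyl's dimension formula leaves
only the symmetric square and its dual.

The scalar matrices fix the origin and act by a character, which is nontrivial
because stabilizers in $\Theta$ are compact. The tilt of $P$ corresponding to the
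origin is a relatively invariant $\sigma$-finite measure $\mu$. The affine action
on $\phi$ has a fixed point for the same reasons. Centering $\phi$ there and
rescaling gives $S$.
\end{proof}

\begin{co}\label{co:normal}
Let $P$ have a Lebesgue density on $\R^p$ with $p\ge3$. A sample of size $2p$ has
a sufficient equivariant statistic under $GL(p)^\circ$ if and only if $P$ is a
centered normal distribution. For $p=2$ this statement is false.
\end{co}

\begin{proof}
The matrix $\sum x_ix_i^t$ is an equivariant statistic for $N\ge p$, and it is
sufficient in the normal case. For the converse, apply Theorem
\ref{th:logconvex} with $n=p$ and Lemma \ref{lm:GL}. Since $SL(p)$ is transitive
on $\R^p\setminus\{0\}$, the measure $\mu$ is a multiple of Lebesgue measure, and
$S$ agrees a.e.\ with an equivariant map. The matrix $S(x)$ is fixed by the
stabilizer of $x$ in $SL(p)$. For $p\ge3$ this forces $S(x)\propto xx^t$ when
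$\tilde g=g$, and $S=0$ in the other case, which is impossible.

For $p=2$, the law of two independent exponential variables is of planar type
with $s=1$. A sufficient equivariant statistic consists of the sample mean and
the smallest sector containing the sample.
\end{proof}

\subsection{Two-sample Wishart problem}

Let $GL(p)$ act on positive definite matrices by $W\mapsto gWg^t$. Kamiya and
Takemura (2006) described all global cross sections for pairs with distinct
roots, and built a nonstandard distribution on each. We can now say when such a
pair is i.i.d.

\begin{co}
Let $p\ge2$, and let $W_1,W_2$ be i.i.d.\ positive definite matrices with a
Lebesgue density. Their joint law is decomposable with respect to some measurable
global cross section if and only if
\[
(\det W_1)^bW_1^{\epsilon}
\]
has a Wishart distribution, with real degrees of freedom greater than $p-1$, for
some $\epsilon=\pm1$ and $b\in\R$ with $pb+\epsilon\ne0$.
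\end{co}

\begin{proof}
The map $W\mapsto(\det W)^bW^\epsilon$ is a bijection of the cone. It is
equivariant up to an automorphism of $GL(p)$. So it preserves relative invariance
of measures, global cross sections and decomposability. Sufficiency therefore
follows from the Wishart case.

For necessity, note that the common isotropy group of a global cross section
contains matrices of negative determinant. So the equivariant part is a
sufficient equivariant statistic for $GL(p)^\circ$ as well. Assumption \ref{as}
holds with $n=1$. The orbit $\M$ in \eqref{eq:M} is a log-convex model on $\G$,
and $SO(p)$ fixes the posterior given $W=I_p$. By Lemma \ref{lm:GL}(a), applied to
$\M$, this posterior has invariant support. So the density of $W_1$ is positive
a.e., and $r=0$ for $\PP$.

In Lemma \ref{lm:GL}(b) we may take $S$ exactly equivariant, and then $S(I_p)$ is
a scalar matrix. Hence $S(W)$ is a multiple of $(\det W)^bW^\epsilon$, with
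$pb+\epsilon\ne0$. The image of $\mu$ under this map has a density proportional
to a power of the determinant. So the image of $P$ is a Wishart distribution.
\end{proof}

\subsection{Samples of rankings}

Let a finite group act on a finite set, for instance $S_{m-1}$ on the set $S_m$
of rankings. Assumption \ref{as} holds with $n=1$. Suppose that $\PP$ is
log-convex. All supports have the same size, so by \eqref{eq:cond} two supports
that meet are equal. Two distinct members with the same support would have
infinitely many weighted geometric means. Thus two i.i.d.\ rankings have a
sufficient equivariant statistic if and only if distinct members of $\PP$ have
disjoint supports.

In the model of Kamiya and Takemura (2006) with a nonuniform Mallows distribution
on each orbit, the members of $\PP$ share one support and are not all equal. So a
single ranking is decomposable, but a pair of independent rankings is not,
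whatever cross section is chosen.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}

\item Barndorff-Nielsen, O. E., Bl{\ae}sild, P., Jensen, J. L. and J{\o}rgensen,
B. (1982). Exponential transformation models. {\it Proc. Roy. Soc. London} A,
{\bf 379}, 41--65.

\item Borges, R. and Pfanzagl, J. (1965). One-parameter exponential families
generated by transformation groups. {\it Ann. Math. Statist.}, {\bf 36},
261--271.

\item Box, G. E. P. and Tiao, G. C. (1973). {\it Bayesian Inference in
Statistical Analysis}. Addison-Wesley, Reading.

\item Casalis, M. (1991). Familles exponentielles naturelles sur $\R^d$
invariantes par un groupe. {\it Internat. Statist. Rev.}, {\bf 59}, 241--262.

\item Csisz\'ar, I. and Mat\'u\v s, F. (2003). Information projections revisited.
{\it IEEE Trans. Inform. Theory}, {\bf 49}, 1474--1490.

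\item Dynkin, E. B. (1951). Necessary and sufficient statistics for a family of
probability distributions. {\it Uspekhi Mat. Nauk}, {\bf 6}, 68--90.

\item Eberl, W., Jr. (1983). Invariantly sufficient equivariant statistics and
characterizations of normality in translation classes. {\it Ann. Statist.},
{\bf 11}, 330--336.

\item Ferguson, T. S. (1962). Location and scale parameters in exponential
families of distributions. {\it Ann. Math. Statist.}, {\bf 33}, 986--1001.

\item Helgason, S. (1984). {\it Groups and Geometric Analysis}. Academic Press,
Orlando.

\item Hurewicz, W. and Wallman, H. (1941). {\it Dimension Theory}. Princeton
University Press, Princeton.

\item Ishi, H. and Ko{\l}odziejek, B. (2016). Characterization of the Riesz
exponential family on homogeneous cones. arXiv:1605.03896.

\item James, I. R. (1979). Characterization of a family of distributions by the
independence of size and shape variables. {\it Ann. Statist.}, {\bf 7}, 869--881.

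\item Kamiya, H. and Takemura, A. (2006). Hierarchical orbital decompositions and
extended decomposable distributions. arXiv:math/0606576.

\item Kamiya, H., Takemura, A. and Kuriki, S. (2006). Star-shaped distributions
and their generalizations. arXiv:math/0605600.

\item Kass, R. E. (1990). Data-translated likelihood and Jeffreys's rules.
{\it Biometrika}, {\bf 77}, 107--114.

\item Kobayashi, S. and Nomizu, K. (1963). {\it Foundations of Differential
Geometry}, Vol.~I. Interscience, New York.

\item Ko{\l}odziejek, B. (2014). The Lukacs--Olkin--Rubin theorem on symmetric
cones without invariance of the ``quotient''. arXiv:1403.0236.

\item Lawson, J. D. (1969). Topological semilattices with small semilattices.
{\it J. London Math. Soc.} (2), {\bf 1}, 719--724.

\item Lindley, D. V. (1958). Fiducial distributions and Bayes' theorem.
{\it J. Roy. Statist. Soc.} B, {\bf 20}, 102--107.

\item Mattner, L. (2000). Minimal sufficient statistics in location-scale
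parameter models. {\it Bernoulli}, {\bf 6}, 1121--1134.

\item McNeil, A. J. and Ne\v slehov\'a, J. (2009). Multivariate Archimedean
copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions.
{\it Ann. Statist.}, {\bf 37}, 3059--3097.

\item Olkin, I. and Rubin, H. (1962). A characterization of the Wishart
distribution. {\it Ann. Math. Statist.}, {\bf 33}, 1272--1280.

\item Olver, P. J. (1995). {\it Equivalence, Invariants, and Symmetry}. Cambridge
University Press, Cambridge.

\item Pfanzagl, J. (1972). Transformation groups and sufficient statistics.
{\it Ann. Math. Statist.}, {\bf 43}, 553--568.

\item Prokhorov, Yu. V. (1965). On a characterization of a class of probability
distributions by distributions of some statistics. {\it Theory Probab. Appl.},
{\bf 10}, 438--445.

\item Rogers, C. A. and Shephard, G. C. (1957). The difference body of a convex
body. {\it Arch. Math.}, {\bf 8}, 220--233.

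\item Schaefer, H. H. (1974). {\it Banach Lattices and Positive Operators}.
Springer-Verlag, Berlin.

\item Shima, H. (1980). Homogeneous Hessian manifolds. {\it Ann. Inst. Fourier},
{\bf 30}, 91--128.

\item Tojo, K. and Yoshino, T. (2018). A method to construct exponential families
by representation theory. arXiv:1811.01394.

\item Vinberg, \`E. B. (1963). The theory of homogeneous convex cones.
{\it Trudy Moskov. Mat. Obshch.}, {\bf 12}, 303--358.

\item Zimmer, R. J. (1984). {\it Ergodic Theory and Semisimple Groups}.
Birkh\"auser, Boston.

\end{list}
\end{document}
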